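# Implicit Smoothing by the Log-Concave Maximum Likelihood Estimator above Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood over log-concave densities is a standard way to learn a distribution without tuning parameters. Seregin and Wellner conjectured in 2010 that its error at a point has order $n^{-1/d}$ in every dimension $d>4$. This paper settles that conjecture for the log-concave model. The rate $n^{-1/d}$ is the exact worst case when the curvature of the log-density is bounded above and below, but it is never the true rate when the curvature is continuous. The reason is that the estimator behaves like a fourth-order kernel smoother with bandwidth of order $n^{-1/(2d)}$. This yields sharp pointwise rates for a range of Hölder exponents and an explicit deterministic limit for smooth linear functionals.

## 1 Introduction

The log-concave maximum likelihood estimator (MLE) minimizes the empirical log-loss over all densities with a concave logarithm [1]. Its worst-case Hellinger risk is known up to logarithmic factors in every dimension [2, 3], and its pointwise limit law is known on the line [4]. At a point of positive curvature in $\mathbb R^d$, Seregin and Wellner [5] proved a local minimax lower bound of order $n^{-2/(d+4)}$. They conjectured that for $d>4$ the MLE converges only at the slower rate $n^{-1/d}$ [5, Section 2.6].

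Chaining suggests this rate, because the entropy integral of convex functions diverges polynomially above dimension four. Empirical risk minimization can be suboptimal in that regime [6], and convex least squares is suboptimal in the worst case [7]. For least squares over a convex class, such failures come from bias [8]. Recent preprints study sup-norm rates, bias, and the risk at a strongly convex function for least squares regression [9–11]; none of their results is used here. This paper determines how the bias of the log-concave MLE acts locally. For every $d\ge5$, the findings are as follows.

- The error is $O_P(n^{-1/d})$ wherever the curvature is bounded above and below, and this cannot be improved. It is $o_P(n^{-1/d})$ wherever the curvature is also continuous.
- The estimator has an explicit equivalent kernel. For $\beta$-Hölder log-densities with $\beta$ in an interval $(2,\beta_d)$, the sharp pointwise rate is $n^{-\beta/(2d)}$.
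- The error in a smooth linear functional, multiplied by $n^{2/d}$, converges to an explicit constant.
- For Lipschitz curvature, the interior $L^2$ error is $O_P(n^{-2/(d+4)}+n^{-9/(8d)})$. In dimension five this is the benchmark rate $n^{-2/(d+4)}$.

The proofs draw on several earlier ideas. Comparing a minimizer with a competitor altered on part of the input space appears in [12] for Lipschitz regression, and in [13, Theorem 2] for the log-loss. We use a smooth, dual form of this comparison, based on the link between convex order and matrix-valued measures [14, 15]. Our use of concentration on each piece of a cover follows [8]. Comparison with an effective equation is the method of quantitative homogenization [16] and of related work on optimal matching [17].

## 2 Results

### 2.1 Overview and Mathematical Notations

We state the pointwise results first and the integrated results second. Section 4 contains all proofs.

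Fix $d\ge5$. Let $X_1,\dots,X_n$ be independent with log-concave density $f_0=\exp(-\varphi_0)$ and empirical measure $P_n$. Write the MLE as $\hat f=\exp(-\hat\varphi)$, and set
$$e=\hat\varphi-\varphi_0,\qquad \nu_n=f_0\,dx-P_n,\qquad \varepsilon=n^{-1/d}.$$
Since $\hat f/f_0=\exp(-e)$, local rates for $e$ and for $\hat f-f_0$ coincide. For matrices, $A:B=\operatorname{tr}(A^\top B)$ and $\operatorname{dev}A=A-(\operatorname{tr}A/d)I$. Hessian inequalities are understood in the sense of distributions.

One constant appears throughout. Let $\Pi_m$ be a Poisson process of intensity $m$ on $\mathbb R^d/\mathbb Z^d$. Let $\mathcal K$ be the set of continuous periodic functions $\phi$ with mean zero and $D^2\phi\succeq-I$. Define
$$V(m)=m^{2/d-1}\,\mathbb E\sup_{\phi\in\mathcal K}(\mathbb E\Pi_m-\Pi_m)(\phi),\qquad v_d=\lim_{m\to\infty}V(m)/d .$$
Lemma 3 shows that the limit exists and lies in $(0,\infty)$.

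### 2.2 Case I: Error at a Point

**Assumption 1 (Bounded curvature).** On a ball $B(x_0,r_0)$, the function $\varphi_0$ is finite and $\lambda I\preceq D^2\varphi_0\preceq\lambda^{-1}I$ for some $\lambda>0$.

**Theorem 1 (Upper bound in Case I).** Under Assumption 1, there is a constant $C$ such that $\sup_{B(x_0,r_0/2)}|e|\le Cn^{-1/d}$ with probability tending to one.

To identify the leading term, fix a positive definite matrix $H$. It will be $D^2\varphi_0(x_0)$ whenever that exists. Set
$$\omega_n=\operatorname*{ess\,sup}_{|x-x_0|\le n^{-1/(3d)}}\big|H^{-1/2}D^2\varphi_0(x)H^{-1/2}-I\big|,\qquad h_n^4=\Big(1-\frac1d\Big)\frac{v_d(\det H)^{1/d}}{(nf_0(x_0))^{2/d}} .$$
Thus $h_n^2\asymp n^{-1/d}$. Let $K$ have Fourier transform $1/(1+|\xi|^4)$. This kernel is radial and integrable, and it decays exponentially. It is the multivariate analogue of Silverman's spline kernel [18].

**Theorem 2 (Equivalent kernel in Case I).** There are positive constants $\kappa,\omega_*,C_*$, depending only on $d$, with the following property. If Assumption 1 holds and $\limsup\omega_n<\omega_*$, then with probability tending to one,
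$$\Big|e(x_0)-\int_{|y|\le\log^2n}K(y)\big[\varphi_0(x_0+h_nH^{-1/2}y)-\varphi_0(x_0)\big]dy\Big|\le h_n^2\big(C_*\omega_n^2+n^{-\kappa}\big).$$

The MLE therefore smooths the true log-density, although no smoothness penalty is imposed. The kernel reproduces quadratics, so its bias has order $h_n^2$ only if the Hessian varies substantially over distances of order $h_n$. To state the consequences, put $\beta_d=2+\min(1,2d\kappa)$ and
$$\mu(s)=2^s\,\frac{\Gamma(\frac{d+s}2)\,\Gamma(1+\frac s2)}{\Gamma(\frac d2)}\cos\frac{\pi s}4 .$$

**Corollary 1 (Sharp pointwise rates).** Suppose Assumption 1 holds.

(a) If $D^2\varphi_0$ is continuous at $x_0$, then $e(x_0)=o_P(n^{-1/d})$.

(b) If $\varphi_0$ is $\beta$-Hölder near $x_0$ with $2<\beta<\beta_d$, then $e(x_0)=O_P(n^{-\beta/(2d)})$. This is sharp: for $\varphi_0(x)=\text{const}+|x|^2/2+|x|^\beta$, we have $h_n^{-\beta}e(0)\to\mu(\beta)<0$ in probability.

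(c) Let $\varphi_0(x)=\text{const}+|x|^2/2+\tau|x|^2\cos\log|x|$ with $\tau>0$ small. Then Assumption 1 holds at $0$, and for some $c>0$, $\mathbb P(|e(0)|\ge cn^{-1/d})\to1$ along a subsequence.

Theorem 1 and part (c) confirm the conjectured exponent as a worst case. Parts (a) and (b) refute it as the rate at a fixed smooth density. For a Gaussian, the error at every point is smaller by a power of $n$.

### 2.3 Case II: Integrated Error

**Assumption 2 (Continuous curvature).** On an open set $\Omega$, the function $\varphi_0$ is finite and $C^2$, with positive definite Hessian $H(x)$.

**Theorem 3 (Limit of linear functionals in Case II).** Under Assumption 2, for every $\psi\in C_c^2(\Omega)$,
$$n^{2/d}\int\psi\,(\hat f-f_0)\ \longrightarrow\ -v_d\int f_0^{1-2/d}(\det H)^{1/d}\,H^{-1}:D^2\psi\quad\text{in probability.}$$

For the standard Gaussian, this says that $n^{2/d}(\hat f-f_0)$ converges weakly to $-v_d\Delta(f_0^{1-2/d})$. Plug-in estimates of smooth functionals are therefore not $\sqrt n$-consistent in general.

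**Theorem 4 (Interior $L^2$ error in Case II).** Suppose Assumption 2 holds and $H$ is locally Lipschitz. For every compact $\Omega'\subset\Omega$,
$$\int_{\Omega'}e^2=O_P\big(n^{-4/(d+4)}+n^{-9/(4d)}\big).$$

Both terms are polynomially smaller than the conjectured squared error $n^{-2/d}$. For $d=5$ the first term dominates.

## 3 Conclusion

Above dimension four, the log-concave MLE acts locally as a fourth-order smoother with bandwidth of order $n^{-1/(2d)}$. This shows in which sense the Seregin–Wellner rate is correct and in which sense it fails. The exponent $\kappa$ produced by the proof is small and has not been optimized. The exact pointwise rate for much smoother densities, including the Gaussian, is not determined here.

## 4 Methods

### 4.1 Preliminaries

Constants $c,C$ do not depend on $n$. An event has *overwhelming probability* if it fails with probability at most $\exp(-n^c)$ for large $n$, and likewise with $m$ in place of $n$. We use the following known facts.

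**(F1)** For $n>d$, almost surely $\hat\varphi$ is piecewise affine on the convex hull of the data and infinite outside it. It minimizes $P_n\varphi+\int\exp(-\varphi)$ over convex $\varphi$ [1]. Also, $e\to0$ almost surely, uniformly on compact subsets of the interior of $\{f_0>0\}$ [5, Theorem 2.18].

**(F2)** On a cube, uniformly bounded and uniformly Lipschitz convex functions have sup-norm entropy $O(\delta^{-d/2})$. The unit ball of $C^3$ has entropy $O(\delta^{-d/3})$ [19, Section 2.7]. Let $\Pi$ be a Poisson process of total mean at most $\Lambda$, where $\Lambda\ge1$. For a bounded class with entropy $O(\delta^{-s})$ and $s>2$, chaining gives $\mathbb E\sup_\psi|(\Pi-\mathbb E\Pi)(\psi)|\le C\Lambda^{1-1/s}$.

**(F3)** If the class is bounded by $b$, then $Z=\sup_\psi(\mathbb E\Pi-\Pi)(\psi)$ satisfies $\mathbb P(|Z-\mathbb EZ|\ge b\sqrt{\Lambda L})\le2\exp(-cL)$ for $0<L\le\Lambda$ [20, Proposition 3.1].

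The sample is a Poisson process of intensity $nf_0$ conditioned on having $n$ points, an event of probability at least $c/\sqrt n$. Bounds on $\nu_n$ that hold with overwhelming probability may therefore be proved for the Poisson process.

We need two elementary gradient bounds. If $|u|\le A$ and $D^2u\succeq-MI$ on $B(x,s)$, then
$$|\nabla u(x)|\le 2A/s+Ms/2. \tag{1}$$
If $u$ is convex, then
$$\operatorname{osc}_{B(x,s)}\nabla u\le Cs^{1-d}\,\Delta u(B(x,4s)). \tag{2}$$
For (2), subtract a supporting plane so that $u\ge0=u(x)$. The gradient on $B(x,s)$ is at most $s^{-1}\sup_{B(x,2s)}u$. By subharmonicity, this supremum is at most $C$ times the mean of $u$ on the sphere of radius $3s$. Now use $u(z)\le\nabla u(z)\cdot(z-x)$ and the divergence theorem. Here and below, the gradient of a convex function means a measurable choice of subgradient.

For a matrix-valued measure, write $\sigma[\Psi]=\int\Psi:d\sigma$.

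**Lemma 1.** There is a positive semidefinite matrix-valued measure $\sigma$ with $\sigma[I]\le\frac12P_n|x|^2$ such that
$$\int\psi(f_0-\hat f)-\nu_n(\psi)=\sigma[D^2\psi]\qquad(\psi\in C_c^2). \tag{3}$$
If $\chi\in C_c^2$ is supported in the interior of the hull, $q$ is $C^2$, and $w=\hat\varphi-q$, then
$$\int\chi w(f_0-\hat f)-\nu_n(\chi w)=\sigma\big[-\chi D^2q+2\nabla\chi\otimes\nabla w+wD^2\chi\big]. \tag{4}$$
If $\chi\ge0$ and $q$ is only $C^{1,1}$ with $D^2q\succeq\lambda I$, then (4) holds with "$\le$" and with $\lambda I$ in place of $D^2q$.

*Proof.* Perturbing $\hat\varphi$ to $\hat\varphi+t\psi$ in (F1) gives the known inequality $\int\psi\hat f\le P_n\psi$ for convex $\psi$ [21]. Perturbing it to $(1\pm t)\hat\varphi$ gives equality for $\psi=\hat\varphi$.

By Strassen's theorem [14], there are $U\sim\hat f$ and $U+Z\sim P_n$ with $\mathbb E[Z\mid U]=0$. The variable $\hat\varphi(U+Z)-\hat\varphi(U)-\nabla\hat\varphi(U)\cdot Z$ is nonnegative and has mean zero. Hence $\hat\varphi$ is affine on the segment $[U,U+Z]$ almost surely. Define
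$$\sigma[\Psi]=\mathbb E\int_0^1(1-t)\,Z^\top\Psi(U+tZ)Z\,dt .$$
Then $2\sigma[I]=\mathbb E|Z|^2\le\mathbb E|U+Z|^2$. The left side of (3) equals $\mathbb E[\psi(U+Z)-\psi(U)]$, and similarly for (4). Apply Taylor's formula along the segment. The first-order term has mean zero, and $\hat\varphi$ contributes no second derivative. ∎

### 4.2 Proof of Theorem 1

With overwhelming probability,
$$|\nu_n(\psi)|\le C\varepsilon^2s^d \tag{5}$$
for all $\psi$ with $D^2\psi\succeq-I$ that are supported in a ball of radius $s\in[\sqrt\varepsilon,r_0]$ centered in $B(x_0,r_0)$. Indeed, for one ball, rescaling and (F2)–(F3) give the bound $Cn^{-1}s^2(ns^d)^{1-2/d}$. It suffices to consider polynomially many balls. We also work on the event $\sigma[I]\le C$, whose probability tends to one.

Fix a small constant $\delta>0$. For $\bar x\in B(x_0,r_0/2)$, let $z$ maximize $|e(x)|-\delta|x-\bar x|^2$ over $|x-\bar x|\le r_0/4$. Define $t$ by $|e(z)|=\delta t^2$. Then $|e(\bar x)|\le\delta t^2$ and $|z-\bar x|\le t$. By (F1), $t\to0$ uniformly in $\bar x$. We may assume $t\ge\sqrt\varepsilon$, since otherwise we are done.

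Maximality and (1) give, on $B(z,r_0/16)$,
$$|e(x)|\le3\delta(t^2+|x-z|^2),\qquad|\nabla e(x)|\le C\sqrt\delta\,(t+|x-z|), \tag{6}$$
with $C$ independent of $\delta$. Let $\chi$ be $(1+|x-z|^2/t^2)^{-d}$ times a smooth cutoff that equals one on $B(z,r_0/32)$ and vanishes outside $B(z,r_0/16)$. Apply Lemma 1 with $q=\varphi_0$.

Where the cutoff equals one, (6) gives $|2\nabla\chi\otimes\nabla e+eD^2\chi|\le C\sqrt\delta\,\chi$. This is at most $\lambda\chi$ for small $\delta$. Elsewhere the same matrix is $O(t^{2d})$. Therefore
$$\int\chi e(f_0-\hat f)\le\nu_n(\chi e)+Ct^{2d}.$$

The integrand on the left is at least $c\chi e^2$. By (6), $|e|\ge\delta t^2/2$ on $B(z,ct)$, so the left side is at least $ct^{d+4}$.

Split $\chi e$ by a smooth dyadic partition of unity around $z$. The $j$th piece is supported in a ball of radius $2^{j+1}t$ and has Hessian $\succeq-C4^{-jd}I$. Thus (5) gives $|\nu_n(\chi e)|\le C\varepsilon^2t^d$. Since $2d>d+4$ and $t\to0$, we conclude that $t^4\le C\varepsilon^2$. ∎

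By (1), we also have $|\nabla e|\le C\sqrt\varepsilon$ on $B(x_0,r_0/3)$.

### 4.3 The Noise at Small Scales

For a homogeneous Poisson process $\Pi$ on a cubic torus, let $\nu$ be a fixed positive multiple of $\mathbb E\Pi-\Pi$. For a bounded class $\mathcal A$ of continuous functions, put $W(\mathcal A)=\mathbb E\sup_{\phi\in\mathcal A}\nu(\phi)\ge0$.

**Lemma 2.** (a) Let $G$ be a finite group generated by translations and signed coordinate permutations. If $\mathcal B$ contains every average $|G|^{-1}\sum_{g\in G}\phi_g\circ g$ with $\phi_g\in\mathcal A$, then $W(\mathcal A)\le W(\mathcal B)$.

(b) If $\mathcal A$ is translation invariant and $k\ge0$ is continuous with average $\bar k$, then $W(k\mathcal A)\ge\bar k\,W(\mathcal A)$.

(c) Multiplying the intensity by a function with values in $[1-\delta,1+\delta]$ multiplies $W(\mathcal A)$ by a factor in $[1-\delta,1+\delta]$.

*Proof.* For (a), optimize each $\phi_g$ separately and use the invariance of the law of $\nu$. For (b), write $\bar k\,\nu(\phi)$ as the average over $z$ of $\nu(k(\cdot+z)\phi)$, and move the supremum inside the average.

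For (c), adding an independent centered process cannot decrease $W$, by Jensen's inequality. So $W$ is monotone in the intensity. If each point is retained with probability $t$, the centered thinned process has conditional mean $t\nu$. Its expected supremum is therefore at least $tW$. These two facts give both bounds. ∎

Fix a smooth radial probability density $k$ supported in $B(0,1/8)$, and let
$$\mathcal U=\{S=S^\top:\ \det S=1,\ I/2\preceq S\preceq2I\}.$$

**Lemma 3.** The limit $v_d$ exists and lies in $(0,\infty)$. Moreover, there is $a=a(d)\in(0,1/d]$ with the following property. Let $\Pi$ be Poisson with intensity $mp(x)$, where $|p-1|\le m^{-1/(2d)}$ on $B(0,d)$. Put $\nu=m^{2/d-1}(\mathbb E\Pi-\Pi)$. With overwhelming probability, for all $S\in\mathcal U$:

(i) $|\nu(k\psi)|\le m^{-a}$ whenever $\|\psi\|_{C^3(B(0,1))}\le1$.

(ii) $\nu(ku)\le v_d\,S:\int k\,D^2u+m^{-a}$ for every convex 1-Lipschitz $u$ with $u(0)=0$.

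(iii) Some smooth $\phi$ satisfies $D^2\phi\succeq-S$, $\ |\phi|+|\nabla\phi|\le m^{-a}$, and $\nu(k\phi)\ge dv_d-m^{-a}$.

*Proof.* First take $S=I$, and identify the torus with $[-\frac12,\frac12)^d$. Let $W$ refer to the case $p\equiv1$, so that $V:=V(m)=W(\mathcal K)\le C$ by (F2). Set $r=1/\lceil m^{1/(20d^2)}\rceil$.

Since $1-4/d\ge1/5$, (F3) has the following consequence. For any family of at most $\exp(r^{-d-1})$ classes bounded by a constant, with overwhelming probability every supremum of $\nu$ is within $r$ of its mean. We call this *uniform concentration*.

*Smooth functions.* Apply (F2)–(F3) with $s=d/2-1/4$, which exceeds both $2$ and $d/3$. This gives
$$|\nu(k\psi)|\le Cm^{-1/d^2}\|\psi\|_{C^3}\le r\|\psi\|_{C^3}. \tag{7}$$

*Upper bound.* Let $M\succeq0$ be a matrix field that is constant on each cube of the grid $r\mathbb Z^d$. Let $\mathcal K(M)$ consist of the periodic $\phi$ with $|\phi|\le1$ and $D^2\phi\succeq-M$. Averaging $M$ over grid translations and signed permutations gives $(\int\operatorname{tr}M/d)I$. By Lemma 2(a) and $\mathbb E|\nu(1)|\le r$,
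$$W(\mathcal K(M))\le\frac Vd\int\operatorname{tr}M+r. \tag{8}$$
At most $\exp(r^{-d-1})$ such fields satisfy $M\preceq2I/r$ and have entries in $r\mathbb Z$. Any field with $M\preceq I/r$ lies below one of them whose trace is larger by $O(r)$. Uniform concentration and Lemma 2(c) therefore give
$$\nu(\phi)\le\frac Vd\int\operatorname{tr}M+Cr\qquad(\phi\in\mathcal K(M)), \tag{9}$$
simultaneously for all $M\preceq I/r$ with $\int\operatorname{tr}M\le C$.

Given $u$ as in (ii), let $u_s$ be its mollification at scale $s=r^{1/3}$. Then $|u-u_s|\le s$, $|D^2u_s|\le C/s$, and $|D^3u_s|\le C/s^2$. By convexity of $u$, the function $k(u-u_s)$ belongs to $\mathcal K(M)$, where on the cube with center $x$,
$$M=k(x)D^2u_s(x)+C\big(s+\operatorname{osc}_{B(x,2s)}\nabla u\big)I.$$
By (2) and integration by parts, $\int\operatorname{tr}M\le\int k\,\Delta u+Cs\le C$. Apply (9) to $k(u-u_s)$ and (7) to $ku_s$. The result is
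$$\nu(ku)\le\frac Vd\int k\,\Delta u+Cr^{1/3}. \tag{10}$$

*Lower bound.* Cover $\mathcal K$ by $\exp(Cr^{-d/2})$ sup-norm balls of radius $r$ centered in $\mathcal K$. Each center is $C$-Lipschitz with mean zero, so its average over grid translations is $O(r)$. Put
$$\mathcal K_0=\{\phi\in\mathcal K:|\phi|\le Cr\}.$$
By Lemma 2(a), the part of $\mathcal K$ in any one ball has expected supremum at most $W(\mathcal K_0)$. Uniform concentration then gives $V\le W(\mathcal K_0)+2r$. By Lemma 2(b),
$$W(k\mathcal K_0)\ge V-2r. \tag{11}$$
Hence, by Lemma 2(c) and concentration, with overwhelming probability some $\phi\in\mathcal K_0$ has $\nu(k\phi)\ge V-Cr$. Mollification allows us to take $\phi$ smooth, and (1) gives $|\nabla\phi|\le C\sqrt r$.

*Convergence of $V$.* Let $m'\in[m/2,2m]$ and $t=(m/m')^{1/d}$. By Poisson scaling, the class $\{t^2(k\phi)(\cdot/t):\phi\in\mathcal K_0\}$ has expected supremum $t^dW(k\mathcal K_0)$ at intensity $m'$. Its members have Hessian $\succeq-(k(\cdot/t)+C\sqrt r)I$. Combining (11) at $m$ with (8) at $m'$ gives $V(m)\le V(m')+C\sqrt r$. Exchange $m$ and $m'$, and sum over dyadic scales. This shows that $V(m)$ converges, with error $O(\sqrt r)$.

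To see that the limit is positive, divide the torus into $\lfloor m^{1/d}\rfloor^d$ cubes. In each cube place a rescaled copy of a fixed mean-zero bump, with Hessian norm at most one and an arbitrary sign. With the best signs, each cube contributes at least $c/m$ in expectation. So $V(m)\ge c$.

We have proved (i)–(iii) for $S=I$. For general $S$, substitute $x=S^{1/2}z$ in (ii) and $x=S^{-1/2}z$ in (iii). These maps preserve volume, and the argument above used only that $k$ is a smooth probability density with small support. A union bound over an $m^{-10}$-net of $\mathcal U$ finishes the proof, after decreasing $a$. In (iii), one passes from a net point to a nearby $S$ by multiplying $\phi$ by $1-Cm^{-10}$. ∎

### 4.4 Proof of Theorem 2

**Step 1: Rescaling.** By affine equivariance, assume $x_0=0$ and $H=I$. Write
$$p=f_0(0),\qquad\omega=\omega_n,\qquad\gamma=1-1/d,\qquad\ell^4=v_d(np)^{-2/d},$$
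so that $h_n=\gamma^{1/4}\ell$. With $L_0$ the tangent plane of $\varphi_0$ at $0$, define
$$u(y)=\ell^{-2}(\hat\varphi-L_0)(\ell y),\qquad g(y)=\ell^{-2}(\varphi_0-L_0)(\ell y),$$
$$N(\psi)=\frac{\nu_n(\psi(\cdot/\ell))}{p\ell^{d+2}},\qquad\Sigma[\Psi]=\frac{\sigma[\Psi(\cdot/\ell)]}{p\ell^{d+4}},\qquad F(y)=\frac{(f_0-\hat f)(\ell y)}{p\ell^2}.$$
Identities (3) and (4) hold with $F,N,\Sigma,u$ in place of $f_0-\hat f,\nu_n,\sigma,\hat\varphi$.

Put $T=n^{1/(7d)}$. On $|y|\le3T$ we have $|D^2g-I|\le\omega$. On the event of Theorem 1 we also have there
$$|u-g|+|\nabla(u-g)|\le C,\qquad F=u-g+O(\ell(1+|y|)). \tag{12}$$

**Step 2: The effective equation.** Let $\mathsf S(A)=(\det A)^{1/d}A^{-1}$. We construct a deterministic solution of
$$u_*-g=\operatorname{div}\operatorname{div}\mathsf S(D^2u_*)\quad\text{on }B(0,T). \tag{13}$$
All constants in this step depend only on $d$. Write $\mathsf S(I+A)=I-\operatorname{dev}A+Q(A)$, where $Q$ is analytic near $0$ and vanishes there to second order. Note that $\operatorname{div}\operatorname{div}\operatorname{dev}D^2=\gamma\Delta^2$.

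Let $\zeta$ be a smooth cutoff between the radii $T$ and $2T$. Set
$$g_1=g*k-\tfrac12\int k|y|^2,\qquad A_1=\zeta(D^2g_1-I),\qquad b_1=\zeta(g-g_1).$$
Then $\|A_1\|_{C^3}+\|b_1\|_{C^1}\le C\omega$. The operator $1+\gamma\Delta^2$ is an isomorphism from $C^{4,1/2}(\mathbb R^d)$ onto $C^{0,1/2}(\mathbb R^d)$, the spaces of bounded Hölder functions [22, Sections 2.3.7–2.3.8]. So for small $\omega_*$, the contraction principle solves
$$(1+\gamma\Delta^2)z=b_1-\operatorname{div}\operatorname{div}\operatorname{dev}A_1+\operatorname{div}\operatorname{div}Q(A_1+D^2z)$$
with $\|z\|_{C^{4,1/2}}\le C\omega$. The function $u_*=g_1+z$ satisfies (13).

The last term on the right is $O(\omega^2)$. On $B(0,T)$, the first two terms sum to $g-(1+\gamma\Delta^2)g_1$. Inverting the operator and using the exponential decay of its kernel gives
$$u_*(0)=\int_{|y|\le\log^2n}K(y)\,g(\gamma^{1/4}y)\,dy+O(\omega^2+n^{-1}). \tag{14}$$

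It remains to show that $w=u-u_*$ is polynomially small at $0$. Write $H_*=D^2u_*$ and $S_*=\mathsf S(H_*)$. Both fields are within $C\omega$ of $I$ in $C^2$. Also $\det S_*=1$, and $H_*=\tau_*S_*^{-1}$ with $\tau_*=(\det H_*)^{1/d}$. By (12), $|w|+|\nabla w|\le C$. In particular, $\Delta u$ has bounded mass on unit balls.

**Step 3: An energy identity.** Set
$$\rho=n^{-a/12},\qquad R=\rho^{-1/(2d)},\qquad q=1+\frac1{4d},$$
so that $\rho R^d=\sqrt\rho$. Let $k_y=\rho^{-d}k((\cdot-y)/\rho)$. A bar denotes averaging against $k_y$, as a function of $y$.

Let $\chi$ be $\exp(-\sqrt{1+|y|^2/R^2})$ times a smooth cutoff between the radii $R^2$ and $2R^2$. All measures and functions below have polynomial size. The cutoff therefore produces only terms of order $n^C\exp(-R)$, which we absorb into $O(\sqrt\rho)$. Up to such terms, $|\nabla\chi|+|D^2\chi|\le C\chi/R$, and $\chi$ varies by a bounded factor on balls of radius $4$. Also $\int\chi\le CR^d$.

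Apply Lemma 3 at scale $\rho$ around $y$, with $m=np\ell^d\rho^d\ge n^{1/4}$. The intensity condition holds because $f_0(\ell y)/p=1+O(\ell R^2)$. We have $m^{-a}\le\rho^3$ and
$$N(k_y\psi)=v_d^{-1}\rho^{-2}\,\nu\big(k\,\psi(y+\rho\,\cdot)\big). \tag{15}$$
A union bound over an $n^{-10}$-net makes the conclusions hold for all $|y|\le2R^2$ at once, with errors $C\rho^3$.

Put $B=2\nabla\bar\chi\otimes\nabla w+wD^2\bar\chi$. Apply (4) to $\bar\chi w$, and subtract (13) tested against $\bar\chi w$. This gives
$$\int\bar\chi w(F-u_*+g)+J_1+J_2=\Sigma[B]-\int S_*:B, \tag{16}$$
where
$$J_1=\Sigma[\bar\chi H_*]-\int\bar\chi S_*:H_*,\qquad J_2=\int\bar\chi S_*:D^2u-N(\bar\chi w).$$
Let $D_0=\int\chi w^2$. By (12) and $\ell R^2\le\rho$, the first term of (16) is at least $cD_0-C\sqrt\rho$.

**Step 4: Lower bound on $J_1$.** For $A\in\mathcal U$, take $\phi$ from Lemma 3(iii) with $S=A$. Test (3) with $k_y\rho^2\phi((\cdot-y)/\rho)$. Using (15), $|F|\le C$ and $\Sigma\succeq0$, we get
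$$\bar\Sigma(y):A\ge d-C\theta(y),\qquad\theta(y)=\rho^3\big(1+\rho^{-d}\operatorname{tr}\Sigma(B(y,\rho))\big).$$
By homogeneity, $\bar\Sigma:A\ge d(\det A)^{1/d}-C\theta$ for all symmetric $A$ near $I$.

The function $d(\det A)^{1/d}$ is 1-homogeneous and has gradient $S_*$ at $S_*^{-1}$. Let $P=\bar\Sigma-S_*$ and take $A=S_*^{-1}-sP/|P|$ for small $s\ge0$. Taylor's formula gives
$$P:S_*^{-1}\ge s|P|-Cs^2-C\theta.$$
Choose $s=c\min(|P|,1)$, and define
$$D_1=\int\chi\min(|P|^2,|P|).$$
We have $\int\chi(1+\operatorname{tr}\bar\Sigma)\le C(R^d+D_1)$, and hence $\int\chi\theta\le C\rho^3(R^d+D_1)$. Since $H_*$ and $S_*$ are Lipschitz, $J_1$ differs from $\int\chi P:H_*$ by at most $C\rho(R^d+D_1)$. Therefore
$$J_1\ge cD_1-C\sqrt\rho. \tag{17}$$

**Step 5: Lower bound on $J_2$.** On $B(y,\rho)$, write $w$ as the sum of the convex $C$-Lipschitz function $u-u(y)-\nabla u_*(y)\cdot(\cdot-y)$ and a function of bounded $C^3$ norm. Lemma 3(i)–(ii) and (15) give
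$$N(k_yw)\le\min_{S\in\mathcal U}S:D^2\bar u(y)+C\rho .$$
Define
$$\mathcal G=S_*:D^2\bar u-\min_{S\in\mathcal U}S:D^2\bar u\ge0,\qquad D_2=\int\chi\,\mathcal G.$$
Since $N(\bar\chi w)=\int\chi(y)N(k_yw)\,dy$, it follows that
$$J_2\ge D_2-C\sqrt\rho. \tag{18}$$

The gap $\mathcal G$ controls the traceless part of $D^2\bar w$. Write $S_*^{1/2}D^2\bar u\,S_*^{1/2}=\tau I+E$ with $E$ traceless. Convexity gives $|E|\le C\tau$. If $\tau>0$, take $S=S_*^{1/2}\exp(-cE/\tau)S_*^{1/2}\in\mathcal U$ in the definition of $\mathcal G$. Expanding the exponential gives $|E|^2\le C\tau\mathcal G$, which also holds when $\tau=0$. Moreover,
$$D^2\bar w=S_*^{-1/2}ES_*^{-1/2}+(\tau-\tau_*)S_*^{-1}+O(\rho).$$
With $t=|D^2\bar w|$, this gives $|\tau-\tau_*|\le C(t+\rho)$. Since $\operatorname{dev}S_*^{-1}=O(\omega)$, we obtain
$$|\operatorname{dev}D^2\bar w|\le C\sqrt{(1+t)\mathcal G}+C\omega t+C\rho, \tag{19}$$
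with constants depending only on $d$.

**Step 6: Control of the gradient.** Let $\Phi(s)=\min(s^2,s^q)$. It is comparable to a convex function and satisfies $\Phi(2s)\le4\Phi(s)$. For smooth $\psi$ and concentric balls of radii $1$ and $2$,
$$\int_{B_1}\Phi(|D^2\psi|)+\Phi(|\nabla\psi|)\le C\int_{B_2}\Phi(|\operatorname{dev}D^2\psi|)+\psi^2, \tag{20}$$
where $C$ depends only on $d$.

To prove (20), let $\psi_1=\gamma^{-1}\Delta^{-2}\operatorname{div}\operatorname{div}(1_{B_2}\operatorname{dev}D^2\psi)$. Its Hessian is a Calderón–Zygmund transform of $1_{B_2}\operatorname{dev}D^2\psi$. Such transforms are bounded on every $L^s$ with $1<s<\infty$, so Marcinkiewicz interpolation gives the required bound for $\Phi(|D^2\psi_1|)$. The functions $\psi_1$ and $\nabla\psi_1$ are convolutions with locally integrable kernels, and Jensen's inequality bounds them. Finally, $\psi-\psi_1$ is biharmonic on $B_2$, so its $C^2(B_1)$ norm is at most $C\|\psi-\psi_1\|_{L^1(B_2)}$.

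Since $|\nabla w|\le C$, both $t$ and $\mathcal G$ are $O(1/\rho)$. If $t\le1$, then $\Phi(\sqrt{(1+t)\mathcal G})\le2\mathcal G$. If $t>1$, this quantity is at most $(2t\mathcal G)^{q/2}\le\delta t^q+C_\delta\mathcal G^q$ for any $\delta>0$. Thus (19) gives
$$\Phi(|\operatorname{dev}D^2\bar w|)\le C(\delta+\omega)\Phi(t)+C_\delta\rho^{1-q}\mathcal G+C\rho^2 .$$

Apply (20) to $\bar w$ on balls centered at $y$, and integrate against $\chi(y)$. For $\delta$ and $\omega_*$ small, depending only on $d$, the term $\Phi(t)$ is absorbed by the left side. Since $\nabla\bar w$ is bounded, we obtain
$$\int\chi|\nabla\bar w|^2\le C\big(D_0+\rho^{1-q}D_2+\sqrt\rho\big). \tag{21}$$

**Step 7: Closing the estimate.** Let $o(y)=\operatorname{osc}_{B(y,\rho)}\nabla w\le C$. By (2), $\int\chi o\le C\sqrt\rho$. On $B(y,\rho)$, the matrix $B$ differs by at most $C\chi(y)(\rho+o(y))/R$ from the constant matrix
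$$2\nabla\bar\chi(y)\otimes\nabla\bar w(y)+w(y)D^2\bar\chi(y).$$
Insert the identity $1=\int k_y\,dy$ into the right side of (16). That side is then at most
$$\frac CR\int\chi\Big[|P|\,(|\nabla\bar w|+|w|)+(1+\operatorname{tr}\bar\Sigma)(\rho+o)\Big].$$
For bounded $s\ge0$ we have $|P|s\le C\min(|P|^2,|P|)+s^2$. Also $1+\operatorname{tr}\bar\Sigma\le C+C\min(|P|^2,|P|)$. Combining these with (16), (17), (18) and (21) gives
$$D_0+D_1+D_2\le\frac CR\big(D_0+D_1+\rho^{1-q}D_2\big)+C\sqrt\rho .$$
Since $\rho^{1-q}/R=\rho^{1/(4d)}\to0$, we conclude that
$$D_0+D_1\le C\sqrt\rho. \tag{22}$$

The function $w$ is bounded and Lipschitz, so $|w(0)|^{d+2}\le CD_0$. Finally, $e(0)=\ell^2(u_*(0)+w(0))$. Apply (14), noting that the linear part of $L_0$ integrates to zero against $K$. The theorem follows with $\kappa=a/(12(2d+5))$. ∎

### 4.5 Proof of Corollary 1

We first show that $\int K(y)|y|^s\,dy=\mu(s)$. For $-2<\operatorname{Re}s<0$, Parseval's identity gives
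$$\int K(y)|y|^s\,dy=\frac{2^{s+1}\Gamma(\frac{d+s}2)}{\Gamma(\frac d2)\Gamma(-\frac s2)}\int_0^\infty\frac{t^{-s-1}}{1+t^4}\,dt .$$
The last integral equals $\pi/(4\sin(-\pi s/4))$, and the reflection formula gives $\mu(s)$. The identity extends analytically to $\operatorname{Re}s>-2$.

Since $K$ is radial and $\mu(2)=0$, the linear and quadratic Taylor terms of $\varphi_0$ contribute only $O(n^{-1})$ to the truncated integral in Theorem 2.

For (a), we have $\omega_n\to0$, and the Taylor remainder contributes $O(\omega_nh_n^2)$.

For (b), the remainder contributes $O(h_n^\beta)$, and it contributes $(\mu(\beta)+o(1))h_n^\beta$ in the example. Both $\omega_n^2=O(n^{-2(\beta-2)/(3d)})$ and $n^{-\kappa}$ are $o(h_n^{\beta-2})$.

For (c), take $H=I$. The Hessian is within $C\tau$ of $I$ almost everywhere, with $C$ depending only on $d$. With probability tending to one,
$$h_n^{-2}e(0)=\tau\operatorname{Re}\big(\mu(2+i)\,h_n^{\,i}\big)+O(\tau^2)+o(1).$$
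Here $\mu(2+i)\ne0$, and $\log h_n\to-\infty$ with vanishing increments. Along a subsequence, the real part therefore tends to $|\mu(2+i)|$. Taking $\tau$ small proves the claim. ∎

### 4.6 Proof of Theorem 3

Fix a compact neighborhood of $\operatorname{supp}\psi$ in $\Omega$. Take a grid $\{x_j\}$ of mesh $\sqrt\varepsilon$ in it, with a smooth partition of unity $\{\beta_j\}$ at that scale. Run the proof of Theorem 2 at each $x_j$, with $H=H(x_j)$.

The constants are uniform in $j$, and $\omega_n\to0$ uniformly. Theorem 1 is needed on only finitely many balls, and the events from Lemma 3 have overwhelming probability. So (22) holds at every $x_j$ with probability tending to one.

The bound on $D_1$ and the relation $S_*=I+O(\omega_n)$ show that $\bar\Sigma\to I$ in $L^1$ on bounded sets. Undoing the rescaling and the affine change of variables gives, uniformly in $j$,
$$\frac{n^{2/d}\int\beta_j\,d\sigma}{\int\beta_j\,dx}=v_d\,\big(f_0^{1-2/d}(\det H)^{1/d}H^{-1}\big)(x_j)+o(1). \tag{23}$$
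By (3), $\int\psi(\hat f-f_0)=-\sigma[D^2\psi]-\nu_n(\psi)$. The last term is $O_P(n^{-1/2})=o_P(n^{-2/d})$. Summing (23) against the uniformly continuous field $D^2\psi$ proves the theorem. ∎

### 4.7 Proof of Theorem 4

In this proof, put $R=\varepsilon^{1/4}$ and $\eta=n^{-1/(d+4)}\le\sqrt\varepsilon$. Fix $x\in\Omega'$ and change coordinates so that $H(x)=I$. Let $Q$ be the cube of side $R$ centered at $x$, viewed as a torus. Let $0\le\chi\le1$ be a rescaled fixed bump that is supported inside $Q$ and equals one on $B(x,R/4)$. Its average $\alpha$ over $Q$ is a positive constant.

By (23), $\operatorname{tr}\sigma(Q)\le C\varepsilon^2R^d$. By Theorem 1, $|e|\le C\varepsilon$ and $|\nabla e|\le C\sqrt\varepsilon=CR^2$. Since $H=I+O(R)$ on $Q$, identity (4) gives
$$c\int\chi e^2\le\nu_n(\chi e)-\sigma[\chi I]+C\varepsilon^2R^{d+1}. \tag{24}$$
The same bounds show that $\chi e$ belongs to the deterministic class
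$$\mathcal A=\{\psi\text{ periodic}:\ |\psi|\le C\varepsilon,\ D^2\psi\succeq-(\chi+CR)I\}.$$

Let $L=(R/\eta)^d$. By (F2), $\mathcal A$ is the union of $\exp(CL)$ sets $\mathcal A_i$, each within sup-distance $\eta^2$ of some $\psi_i\in\mathcal A$. Put
$$\mathcal B=\{\phi\text{ periodic}:\ |\phi|\le2\eta^2/\alpha,\ D^2\phi\succeq-I\}.$$
Let $W$ refer to intensity $nf_0(x)$ and normalization $1/n$. By (F2), $W(\mathcal B)\le C\varepsilon^2R^d$.

Averaging over a sufficiently fine translation grid sends $\mathcal A_i$ into a fixed constant plus $(\alpha+CR)\mathcal B$. Adding a fixed function to a class does not change $W$. So Lemma 2(a)–(b) gives
$$W(\mathcal A_i-\psi_i)\le(\alpha+CR)W(\mathcal B)\le W(\chi\mathcal B)+C\varepsilon^2R^{d+1}.$$
By Lemma 2(c), the inequality between the two outer expressions also holds for the intensity $nf_0$, with a larger $C$.

These classes are bounded by $C\eta^2$, and $L/n=\eta^4R^d$. By (F3), with overwhelming probability all their suprema are within $C\eta^4R^d$ of their means. Bernstein's inequality gives, simultaneously for all $i$,
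$$|\nu_n(\psi_i)|\le C\eta^2R^{d/2}\|\psi_i\|_2+C\eta^4R^d.$$
Write $Y^2=\int\chi e^2$. If $\chi e\in\mathcal A_i$, then $\|\psi_i\|_2\le Y+\eta^2R^{d/2}$. Hence some smooth $\phi\in\mathcal B$ satisfies
$$\nu_n(\chi e)\le\nu_n(\chi\phi)+C\eta^2R^{d/2}Y+CR^d(\eta^4+\varepsilon^2R). \tag{25}$$

By (1), $|\nabla\phi|\le C\eta\le CR^2$, so $D^2(\chi\phi)\succeq-(\chi+CR)I$ on $Q$. Identity (3) then gives
$$\nu_n(\chi\phi)\le\sigma[\chi I]+C\eta^2R^{d/2}Y+C\varepsilon^2R^{d+1}. \tag{26}$$
Adding (24)–(26) and solving the quadratic inequality gives $Y^2\le CR^d(\eta^4+\varepsilon^{9/4})$. Covering $\Omega'$ by $O(R^{-d})$ of the sets $\{\chi=1\}$ completes the proof. ∎
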